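# A converse to the Annulus Brickman theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Xia convexify quadratic root-difference minimization (QR) by showing that two quadratic forms always map an elliptic annulus onto a convex set. We determine all closed feasible sets with this property. A closed symmetric set spanning $\mathbb R^n$, $n\ge2$, has it if and only if it is $\{x: x^TCx\le 1\}$ with $C\succeq0$, or $\{x: x^TCx\le1\le x^TDx\}$ with $D\succeq C\succeq 0$ and $\operatorname{rank}D\ge3$. No convexity, smoothness or algebraicity is assumed. Without the rank condition, this list gives all domains of the S-lemma for quadratic forms plus constants. Its compact members are the sets over which the convex relaxation of (QR) is always exact. The classification also holds for three Hermitian forms. For non-elliptic annuli we compute the worst-case loss of convexity exactly. For an $\ell_p$ annulus it is the factor $2^{|1-2/p|}$ in every dimension $n\ge3$.

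## 1 Introduction

We start from the quadratic root-difference problem over an arbitrary compact set $\mathcal W\subset\mathbb R^n$:
$$
(\mathrm{QR}_{\mathcal W})\qquad \min_{x\in\mathcal W}\ x^TAx-\sqrt{x^TBx},
$$
where $A$ is symmetric and $B\succ0$. With $\Omega=\{(x^TAx,x^TBx):x\in\mathcal W\}$, it has the two-dimensional convex relaxation
$$
(\mathrm{HP}_{\mathcal W})\qquad \min\{s-\sqrt t:\ (s,t)\in\operatorname{conv}\Omega\}.
$$
Yang and Xia [1] take $\mathcal W=\{x:\alpha\le x^TC_0x\le\beta\}$ with $C_0\succ0$ and $0<\alpha<\beta$. Their Annulus Brickman theorem states that $\Omega$ is then convex for $n\ge3$, so the relaxation loses nothing. The Frank-Wolfe method that they apply to it uses $\mathcal W$ only through the minimization of one quadratic form at a time. This suggests a question: *for which other feasible sets does the convexification work?*

We treat two settings together, namely $m=2$ forms over $\mathbb F=\mathbb R$ and $m=3$ Hermitian forms over $\mathbb F=\mathbb C$. Appendix B explains these values of $m$. Two assumptions on $\mathcal W\subset\mathbb F^n$ remain in force.

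**Assumption 1.** $\mathcal W$ is closed and symmetric, that is, $\zeta\mathcal W=\mathcal W$ for all $\zeta\in\mathbb F$ with $|\zeta|=1$.

Symmetry is no restriction, because quadratic forms do not distinguish $x$ from $\zeta x$.

**Assumption 2.** $\mathcal W$ spans $\mathbb F^n$ and $n\ge2$.

One can always pass to the span of $\mathcal W$. If the span is a line, the only issue is whether $\{\|x\|^2:x\in\mathcal W\}$ is an interval.

We study three forms of hidden convexity.

* **(B)** The set $\{(x^*A_1x,\dots,x^*A_mx):x\in\mathcal W\}$ is convex for all Hermitian $A_1,\dots,A_m$.
* **(S)** For all functions $f_i(x)=x^*A_ix+c_i$ with $c_i\in\mathbb R$, $i=1,\dots,m$, either some $x\in\mathcal W$ has $f_i(x)<0$ for every $i$, or $\sum_i\lambda_if_i\ge0$ on $\mathcal W$ for some $\lambda\in\mathbb R^m_+\setminus\{0\}$.
* **(Q)** (For compact $\mathcal W\subset\mathbb R^n$.) The problems $(\mathrm{QR}_{\mathcal W})$ and $(\mathrm{HP}_{\mathcal W})$ have the same value for all $A$ and all $B\succ0$.

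Property (S) is the S-lemma on $\mathcal W$; see Appendix A. The following sets turn out to be the only candidates.

**Definition 1.** A *generalized annulus* is a set of one of the forms
$$
\mathcal E(C)=\{x:x^*Cx\le1\},\qquad \mathcal A(C,D)=\{x:x^*Cx\le1\le x^*Dx\},
$$
where $D\succeq C\succeq0$ and $D\neq0$.

The matrices $C$ and $D$ need not be proportional. The annulus of [1] is $\mathcal A(C_0/\beta,C_0/\alpha)$.

Several domains with these properties are known. Property (B) is due to Dines [2] for $\mathbb R^n$, to Brickman [3] for real spheres with $n\ge 3$, and to Au-Yeung and Poon [4] for complex ones. Polyak [5] and Pólik and Terlaky [6] describe the connection with the S-lemma. Jeyakumar, Lee and Li [7] extended Dines' theorem and Yuan's lemma [8] to cones $\mathcal C$ such that $\mathcal C\cup(-\mathcal C)$ is a subspace. Exactness of semidefinite relaxations is known to survive the addition of non-intersecting quadratic constraints [9, 10]. The sufficiency half of our classification is close to those two papers.

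Other work fixes the domain $\mathbb R^n$ and characterizes the quadratic maps whose range or upper image is convex [11, 12]. We know of no earlier classification of the domains. Our contributions are the following.

1. We prove a converse to the Annulus Brickman theorem (Theorem 5). Each of (S) and (Q) characterizes the generalized annuli. Property (B) characterizes the sets $\mathcal E(C)$ and the sets $\mathcal A(C,D)$ with $\operatorname{rank}D\ge3$. Thus hidden convexity alone forces an arbitrary closed set to be defined by at most two quadratic inequalities.

2. We show that several classical results cannot be extended to further domains. The cones of [7] are the only closed cones on which Dines' theorem or Yuan's lemma holds (Corollary 2). Affine subspaces are the only closed sets on which the S-lemma holds for all quadratic polynomials (Corollary 3).

3. We find the exact loss of convexity for every compact star-shaped annulus in $\mathbb R^n$, $n\ge3$ (Theorem 7). It is determined by the distance from the plane sections of the two boundaries to ellipses. This gives a stable version of the converse, with the optimal order of dependence on $n$ in the exponent (Corollary 4).

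We write $\mathbb H^n$ for the real space of Hermitian matrices over $\mathbb F$, with $\langle A,X\rangle=\operatorname{tr}(AX)$. In both settings $\dim\mathbb H^2=m+1$. Given $A_1,\dots,A_m$, put $L(X)=(\langle A_i,X\rangle)_{i=1}^m$ and $q(x)=L(xx^*)$. Let
$$
\widehat{\mathcal W}=\{xx^*:x\in\mathcal W\},\qquad K(\mathcal W)=\operatorname{conv}\widehat{\mathcal W},
$$
so that $\operatorname{conv}q(\mathcal W)=L(K(\mathcal W))$. We also use
$$
\begin{aligned}
\Sigma(C)&=\{X\succeq0:\langle C,X\rangle=1\},\\
\mathcal K(C)&=\{X\succeq0:\langle C,X\rangle\le1\},\\
\mathcal K(C,D)&=\{X\succeq0:\langle C,X\rangle\le1\le\langle D,X\rangle\}.
\end{aligned}
$$
A *plane* is a two-dimensional linear subspace over $\mathbb F$, and $v(\cdot)$ is the optimal value of a problem.

Section 2 proves sufficiency. Section 3 studies the faces of $K(\mathcal W)$, and Section 4 derives the classification. Section 5 contains the quantitative results, Section 6 gives examples, and Section 7 concludes.

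## 2 Hidden convexity of generalized annuli

This section treats the easier half of the classification. It combines the usual rank reduction argument [13] with the following classical result.

**Theorem 1 (Brickman [3], Au-Yeung and Poon [4]).** If $n\ge3$ and $C\succ0$, then $\{q(x):x^*Cx=1\}$ is convex.

For $D\succeq C\succeq0$ and $\theta\in[0,1]$, let $C_\theta=(1-\theta)C+\theta D$. Then
$$
x^*C_\theta x=1\ \Rightarrow\ x\in\mathcal A(C,D),\qquad\text{and}\qquad \mathcal K(C,D)=\bigcup_{\theta\in[0,1]}\Sigma(C_\theta).\tag{1}
$$

**Theorem 2 (Generalized Annulus Brickman theorem).** Let $D\succeq C\succeq0$.

(i) $q(\mathcal E(C))=L(\mathcal K(C))$.

(ii) If $\operatorname{rank}D\ge3$, then $q(\mathcal A(C,D))=L(\mathcal K(C,D))$.

In particular, these sets have property (B).

*Proof.* In both cases the inclusion $\subset$ is clear.

(i) Let $p\in L(\mathcal K(C))$. Choose $X\in\mathcal K(C)$ of least rank $r$ with $L(X)=p$, and suppose $r\ge2$. Write $X=UU^*$ with $U\in\mathbb F^{n\times r}$. Since $\dim\mathbb H^r>m$, some nonzero $Z\in\mathbb H^r$ satisfies $L(UZU^*)=0$.

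We can choose the sign of $Z$ so that $Z$ has a negative eigenvalue and $\langle C,UZU^*\rangle\le0$. Indeed, if $Z$ is semidefinite we take $Z\preceq0$, and otherwise both signs give a negative eigenvalue. For some $\tau>0$ the matrix $I+\tau Z$ is positive semidefinite and singular. Then $U(I+\tau Z)U^*$ contradicts the choice of $X$. Hence $X=xx^*$ with $x\in\mathcal E(C)$.

(ii) Let $p\in L(\mathcal K(C,D))$. By (1), $p\in L(\Sigma(C_\theta))$ for some $\theta$. Choose $X=UU^*\in\Sigma(C_\theta)$ of least rank $r$ with $L(X)=p$, where $U\in\mathbb F^{n\times r}$. The linear map
$$
\Phi_{U,\theta}:\mathbb H^r\to\mathbb R^{m+1},\qquad Z\mapsto\big(L(UZU^*),\langle C_\theta,UZU^*\rangle\big)
$$
is injective, since a nonzero element of its kernel would reduce the rank as above. Thus $r\le2$. If $r=1$, we are done by (1).

If $r=2$, then $\Phi_{U,\theta}$ is invertible and maps $I$ to $(p,1)$. Hence $Z'=\Phi_{U',\theta'}^{-1}(p,1)$ exists and is positive definite for all $(U',\theta')$ near $(U,\theta)$.

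Because $\operatorname{rank}D\ge3$, the matrices $V\in\mathbb F^{n\times3}$ with $V^*DV\succ0$ are dense. We may therefore take $\theta'\in(0,1]$ and let $U'$ consist of the first two columns of such a $V$. Then $C_{\theta'}$ is positive definite on the three-dimensional space $\operatorname{range}V$. The matrix $U'Z'U'^*$ is a convex combination of matrices $xx^*$ with $x\in\operatorname{range}V$ and $x^*C_{\theta'}x=1$. By Theorem 1 on $\operatorname{range}V$, some vector $x$ of this kind has $q(x)=p$. It lies in $\mathcal A(C,D)$ by (1). ∎

**Corollary 1.** Property (B) implies (S). Every generalized annulus has (S), and every compact real one has (Q).

*Proof.* Suppose that the second alternative in (S) fails. By separation, the convex hull of $\{(f_i(x))_i:x\in\mathcal W\}$ meets the open negative orthant. So some $X\in K(\mathcal W)$ has $\langle A_i,X\rangle+c_i<0$ for all $i$. Under (B), this gives the first alternative. In particular $\mathcal E(C)$ has (S).

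For $\mathcal W=\mathcal A(C,D)$, choose $\theta$ with $\langle C_\theta,X\rangle=1$. Theorem 2(i), applied to $\mathcal E(0)=\mathbb F^n$, gives $z$ with $z^*(A_i+c_iC_\theta)z<0$ for all $i$. Since $C_\theta\ne0$, we can perturb and rescale $z$ to obtain also $z^*C_\theta z=1$. Then $z\in\mathcal W$ and $f_i(z)<0$ for all $i$.

Finally, let $\mathcal W$ be compact and real, and let $(s,t)\in\operatorname{conv}\Omega$. By (S), for each $\varepsilon>0$ some $x\in\mathcal W$ has $x^TAx<s+\varepsilon$ and $x^TBx>t-\varepsilon$. Letting $\varepsilon\to0$ gives $v(\mathrm{QR}_{\mathcal W})\le s-\sqrt t$, which proves (Q). ∎

## 3 Facial rigidity of the lifted convex hull

In this section we show that, for compact $\mathcal W$, each of (S) and (Q) determines the shape of $K(\mathcal W)$. A convex set is counted as an exposed face of itself. Two known theorems are needed.

**Theorem 3 (Asplund [14]).** Let $K$ be a compact convex set in a finite-dimensional space. Every point in a face of $K$ of dimension at most $j$ is a limit of points in exposed faces of dimension at most $j$.

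**Theorem 4 (Jordan and von Neumann [15]).** A function on $\mathbb F^n$ whose restriction to every plane is a positive definite Hermitian form is itself such a form.

Closed sets with convex projections are known to contain certain low-dimensional faces of their convex hulls [16]. The next lemma reaches such a conclusion from (S) or (Q).

**Lemma 1.** Let $\mathcal W$ be compact and satisfy (S) or (Q). Then every face of $K=K(\mathcal W)$ of dimension at most $m-1$ is contained in $\widehat{\mathcal W}$.

*Proof.* The set $\widehat{\mathcal W}$ is compact. By Theorem 3, it suffices to consider a point $X$ in an exposed face $F$ with $\dim F\le m-1$. Let $h(Y)=\langle M,Y\rangle-c$ be nonnegative on $K$ and vanish there exactly on $F$.

Case 1: (S) holds. Choose affine functions $g_1,\dots,g_{m-1}$ whose only common zero in $F$ is $X$, and put $g_m=-(g_1+\dots+g_{m-1})$. For $\varepsilon>0$, the functions $h+g_i-\varepsilon$ are all negative at $X\in K$. The second alternative of (S) therefore fails for them, so they are all negative at some point of $\widehat{\mathcal W}$.

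Letting $\varepsilon\to0$, we obtain $Y\in\widehat{\mathcal W}$ with $h(Y)+g_i(Y)\le0$ for all $i$. Summation gives $h(Y)\le0$, so $Y\in F$. The numbers $g_i(Y)$ are then nonpositive and have sum zero. Hence they vanish and $Y=X$.

Case 2: (Q) holds. If $X=0$, then $X$ is an extreme point of $K$ and so lies in $\widehat{\mathcal W}$. Let $X\ne0$. Since $F$ is a point or a segment, there is $B\succ0$ such that $\langle B,\cdot\rangle$ is injective on $F$. Put $\tau=\langle B,X\rangle>0$ and $A=M+B/(2\sqrt\tau)$. For $Y\in K$,
$$
\langle A,Y\rangle-\sqrt{\langle B,Y\rangle}=h(Y)+\frac{\big(\sqrt{\langle B,Y\rangle}-\sqrt\tau\big)^2}{2\sqrt\tau}+c-\frac{\sqrt\tau}{2}.\tag{2}
$$
The only minimizer of (2) over $K$ is $X$. By (Q), the minimum is attained in $\widehat{\mathcal W}$. ∎

An identity like (2) occurs in the proof of [1, Theorem 8], where the square carries a minus sign in error. We do not use that theorem.

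**Definition 2.** A nonempty compact convex set of positive semidefinite matrices is *admissible* if all its faces of dimension at most $m-1$ consist of matrices of rank at most one.

Admissibility passes to both sections and projections.

**Lemma 2.** Let $K\subset\mathbb H^n$ be admissible.

(i) For a subspace $E$, the set $K_E=\{X\in K:\operatorname{range}X\subset E\}$ is either empty or an admissible face of $K$.

(ii) For $T\in\mathbb F^{2\times n}$, the set $TKT^*$ is admissible.

*Proof.* (i) Let $P$ be the orthogonal projector onto $E^\perp$. The function $\langle P,\cdot\rangle$ is nonnegative on $K$ and has zero set $K_E$ there. So $K_E$ is a face, and its faces are faces of $K$.

(ii) Let $Y$ belong to a face of $TKT^*$ of dimension $j\le m-1$. The preimage of that face in $K$ is a face $F$. The fibre $\{X\in F:TXT^*=Y\}$ is cut out of $F$ by $j$ affine equations.

Let $X$ be an extreme point of the fibre, and let $G\subset F$ be the face of $K$ that has $X$ in its relative interior. If $\dim G>j$, some segment of $G$ centred at $X$ satisfies the $j$ equations, which contradicts extremality. Thus $\dim G\le m-1$, and $\operatorname{rank}Y\le\operatorname{rank}X\le1$. ∎

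**Lemma 3.** Let $K\subset\mathbb H^2$ be admissible and contain a positive definite matrix. Then $K=\mathcal K(C)$ or $K=\mathcal K(C,D)$, with $D\succeq C\succ0$.

*Proof.* Let $F$ be a face of $K$ with $\dim F\le m$ that contains a positive definite matrix. We claim that $F=\Sigma(C)$ for some $C\succ0$.

By admissibility $\dim F=m$, so the affine hull of $F$ is a hyperplane $H=\{X:\langle C,X\rangle=c\}$. Relative boundary points of $F$ lie in faces of smaller dimension and are therefore singular. Hence the convex set $\{X\in H:X\succ0\}$ meets $F$ but not its relative boundary, and so it lies in $F$. Taking closures gives $F=\{X\in H:X\succeq0\}$.

If $u^*Cu=0$ for some $u\ne0$, then $F$ is unbounded in the direction $uu^*$. Thus $C$ is definite, and we can normalize so that $C\succ0$ and $c=1$. This proves the claim.

If $\dim K\le m$, the claim gives $K=\Sigma(C)=\mathcal K(C,C)$. Otherwise $K$ has an interior point $X_0\succ0$. Write $\{\tau\ge0:\tau X_0\in K\}=[a,b]$, where $a<1<b$. By the claim, a supporting hyperplane at $bX_0$ meets $K$ in some $\Sigma(C)$. Since $\langle C,X_0\rangle=1/b<1$, we have $K\subset\mathcal K(C)$. If $a=0$, then $0\in K$, and so $K=\mathcal K(C)$.

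If $a>0$, a supporting hyperplane at $aX_0$ meets $K$ in some $\Sigma(D)$. Here $\langle D,X_0\rangle=1/a>1$, so $K\subset\mathcal K(C,D)$. The inclusion $\Sigma(D)\subset\mathcal K(C)$ gives $D\succeq C$. Every $X\in\mathcal K(C,D)$ lies between the points $X/\langle D,X\rangle$ and $X/\langle C,X\rangle$ of $K$. Therefore $K=\mathcal K(C,D)$. ∎

We now pass to general $n$. Projections will identify the outer boundary, and sections the inner one.

**Proposition 1.** Lemma 3 holds in $\mathbb H^n$ for every $n\ge2$.

*Proof.* Define $h(u)=\max_{X\in K}u^*Xu$. Let $T\in\mathbb F^{2\times n}$ have rank two. By Lemmas 2(ii) and 3, there is $C_T\succ0$ with $\Sigma(C_T)\subset TKT^*\subset\mathcal K(C_T)$. Hence
$$
h(T^*w)=\max_{Y\in TKT^*}w^*Yw=w^*C_T^{-1}w\qquad(w\in\mathbb F^2).
$$
By Theorem 4, $h$ is a positive definite Hermitian form. The hypothesis and the conclusion are invariant under congruence, so we may assume $h(u)=\|u\|^2$.

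Every $X\in K$ now satisfies $X\preceq I$. By admissibility, each extreme point of $K$ has the form $xx^*$, and then $\|x\|\le1$. For a unit vector $u$, the maximum $h(u)=1$ is attained at such a point. This gives $|u^*x|=1$, so $xx^*=uu^*$. Consequently
$$
\Sigma(I)\subset K\subset\mathcal K(I).
$$
If $0\in K$, it follows that $K=\mathcal K(I)$.

Suppose that $0\notin K$. Define $g(0)=0$ and
$$
g(u)=\max\{\tau>0:uu^*/\tau\in K\}\qquad(u\ne0).
$$
For each plane $E$, the set $K_E$ is admissible, contains a matrix of rank two and omits $0$. By Lemma 3, in coordinates on $E$ it equals some $\mathcal K(C_E,D_E)$. Thus $g(u)=u^*D_Eu$ on $E$. Theorem 4 gives $g(u)=u^*Du$ on $\mathbb F^n$, and $D\succeq I$ because $\Sigma(I)\subset K$.

By the definition of $g$, we have $\Sigma(D)\subset K$, and every extreme point $xx^*$ of $K$ has $x^*Dx\ge1$. Hence
$$
\mathcal K(I,D)=\operatorname{conv}\big(\Sigma(I)\cup\Sigma(D)\big)\subset K\subset\mathcal K(I,D).\qquad∎
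$$

## 4 Converse of the Annulus Brickman theorem

This section completes the classification. Unbounded sets are reduced to compact ones by a change of variables that preserves (S).

**Theorem 5 (Converse Annulus Brickman theorem).** Let $\mathcal W\subset\mathbb F^n$ satisfy Assumptions 1 and 2.

(i) $\mathcal W$ has (S) if and only if it is a generalized annulus.

(ii) $\mathcal W$ has (B) if and only if it is a generalized annulus of the form $\mathcal E(C)$, or of the form $\mathcal A(C,D)$ with $\operatorname{rank}D\ge3$.

(iii) If $\mathcal W$ is compact and real, it has (Q) if and only if it is a generalized annulus.

*Proof.* Sufficiency was shown in Section 2. We prove necessity in three steps.

Step 1: compact sets. Let $\mathcal W$ be compact with (S) or (Q). By Lemma 1, $K=K(\mathcal W)$ is admissible, and by Assumption 2 it contains a positive definite matrix. Proposition 1 gives $K=\mathcal K(C)$ or $K=\mathcal K(C,D)$.

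If $xx^*\in K$, then $xx^*\in K_E$ for a line $E$. This face has dimension at most $1\le m-1$, so $xx^*\in\widehat{\mathcal W}$ by Lemma 1. By symmetry, $x\in\mathcal W$. Thus $\mathcal W=\{x:xx^*\in K\}$ is $\mathcal E(C)$ or $\mathcal A(C,D)$, with $C\succ0$. This proves (iii), and also (i) for compact sets.

Step 2: closed sets. Let $\mathcal W$ have (S). The map $\pi(x)=x/\sqrt{1+\|x\|^2}$ is a homeomorphism onto the open unit ball. For $y=\pi(x)$,
$$
(1+\|x\|^2)\,(y^*Ay+c)=x^*(A+cI)x+c.\tag{3}
$$
Hence $\pi(\mathcal W)$ has (S), and so does its compact closure $\mathcal W'$.

By Step 1, $\mathcal W'$ is $\mathcal E(C')$ or $\mathcal A(C',D')$. It contains $\{y:y^*C'y=1\}$ and lies in the closed unit ball, so $C'\succeq I$. Since $\mathcal W$ is closed, $\mathcal W=\pi^{-1}(\mathcal W')$. Formula (3) with $c=-1$ shows that $\mathcal W$ is $\mathcal E(C'-I)$ or $\mathcal A(C'-I,D'-I)$. In the second case $D'\ne I$, because $\mathcal W$ is nonempty. This proves (i).

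Step 3: the rank condition. Since (B) implies (S), it remains to show that (B) fails for $\mathcal W=\mathcal A(C,D)$ with $\operatorname{rank}D\le2$. Choose $T\in\mathbb F^{2\times n}$ of rank two with $\ker T\subset\ker D$. Take a positive definite $X\in K(\mathcal W)$ and put $Y=TXT^*\succ0$.

Let $G_1,\dots,G_m$ be a basis of the orthogonal complement of $Y$ in $\mathbb H^2$, and put $A_i=T^*G_iT$. Then $0=L(X)\in\operatorname{conv}q(\mathcal W)$. On the other hand, $q(x)=0$ forces the singular matrix $(Tx)(Tx)^*$ to be a multiple of $Y$. Then $Tx=0$, so $x^*Dx=0$ and $x\notin\mathcal W$. Hence $q(\mathcal W)$ is not convex. ∎

Property (S) is unchanged by taking closures, so part (i) also classifies sets that are not closed. Both values compared in (Q) are continuous in $(A,B)$. If $\mathcal W$ is not a generalized annulus, the relaxation therefore has a gap on a nonempty open set of data, and no genericity assumption can remove it.

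**Corollary 2 (Converse to Dines' theorem and Yuan's lemma).** For a nonempty closed cone $\mathcal C\subset\mathbb R^n$, not necessarily convex, the following are equivalent.

(a) Every pair of quadratic forms maps $\mathcal C$ onto a convex set.

(b) Whenever $\max\{x^TA_1x,x^TA_2x\}\ge0$ on $\mathcal C$, some convex combination of the two forms is nonnegative on $\mathcal C$.

(c) $\mathcal C\cup(-\mathcal C)$ is a linear subspace.

*Proof.* Dines' theorem gives (c)⇒(a), and separation gives (a)⇒(b), as in [7].

Assume (b), and let $E=\operatorname{span}\mathcal C$. We may suppose $\dim E\ge2$. Let $\mathcal W$ be the set of unit vectors in $\mathcal C\cup(-\mathcal C)$. On $\mathcal W$, constants coincide with quadratic forms, so $\mathcal W$ has (S). By Theorem 5 it is a compact generalized annulus in $E$. It therefore meets every line of $E$ through the origin, which gives (c). ∎

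**Corollary 3 (Converse to the inhomogeneous S-lemma).** Let $\mathcal Z\subset\mathbb R^n$ be nonempty and closed. The alternative in (S) holds on $\mathcal Z$ for all pairs of polynomials of degree at most two if and only if $\mathcal Z$ is an affine subspace.

*Proof.* Sufficiency is the classical S-lemma [6]. For necessity, we may assume that $\mathcal Z$ is not a point. The set $\mathcal W=\{\pm(1,z):z\in\mathcal Z\}$ has (S) and omits $0$. By Theorem 5 it equals some $\mathcal A(C,D)$ in its span $E$.

Hence $\mathcal W$ meets every line of $E$ through the origin that is not contained in the proper subspace $\ker D$. So $\{1\}\times\mathcal Z$ is dense in $E\cap(\{1\}\times\mathbb R^n)$. Being closed, it equals this affine space. ∎

## 5 Exact loss of convexity for non-elliptic annuli

In this section $\mathbb F=\mathbb R$ and $n\ge3$, and $\mathcal W$ is compact with $0\notin\mathcal W$. We ask for which $0<a\le b$ the inclusion
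$$
\operatorname{conv}q(\mathcal W)\subset\{\tau p:\ a\le\tau\le b,\ p\in q(\mathcal W)\}\quad\text{for all pairs }q\tag{4}
$$
holds. The case $a=b=1$ is (B).

By a *gauge* we mean a function $N$ with $N(\tau x)=|\tau|N(x)$ that lies between two positive multiples of the Euclidean norm. It need not be convex. Define
$$
\kappa(N)=\sup_{E}\ \inf\{\rho\ge1:\ P\le N^2\le\rho P\text{ on }E\text{ for some quadratic form }P\},
$$
where $E$ ranges over all planes. For a norm, $\sqrt{\kappa(N)}$ is the largest Banach-Mazur distance from a two-dimensional subspace to the Euclidean plane.

If $\mathcal W$ meets every ray from the origin, its outer and inner boundaries are described by the gauges
$$
N_{\rm out}(x)=\min\{\rho>0:x/\rho\in\mathcal W\},\qquad N_{\rm in}(x)=\max\{\rho>0:x/\rho\in\mathcal W\}\qquad(x\neq0).
$$
Both are semicontinuous, and $N_{\rm out}\le1\le N_{\rm in}$ on $\mathcal W$.

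We use the following refinement of Carathéodory's theorem.

**Theorem 6 (Fenchel and Bunt, see [17]).** Every point in the convex hull of a connected subset of $\mathbb R^2$ is a convex combination of two points of that set.

The next lemma is a finite version of a standard criterion for equivalence to a Euclidean norm [18]. We include the proof because $N$ may be nonconvex.

**Lemma 4.** Let $N$ be a gauge, $E$ a subspace of dimension $e$, $d=e(e+1)/2$ and $\rho\ge1$. Suppose that
$$
\sum_{i\in I}x_ix_i^T=\sum_{j\in J}z_jz_j^T\quad\Longrightarrow\quad\sum_{j\in J}N(z_j)^2\le\rho\sum_{i\in I}N(x_i)^2\tag{5}
$$
for all nonzero $x_i,z_j\in E$ with $|I|+|J|\le d+1$. Then $P\le N^2\le\rho P$ on $E$ for some quadratic form $P$.

*Proof.* The conditions $P(x)\le N(x)^2$ and $P(z)\ge N(z)^2/\rho$, for nonzero $x,z\in E$, define closed half-spaces in the $d$-dimensional space of forms on $E$. Suppose that $d+1$ of them have no common point. Farkas' lemma then gives a violation of (5), once the square roots of the multipliers are absorbed into the vectors.

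By Helly's theorem, every finite subfamily therefore has a common point. The conditions for the vectors of a basis and their pairwise sums cut out a compact set. Hence the whole family has a common point. ∎

**Lemma 5.** For every gauge $N$, the ratios
$$
\frac{N(z_1)^2+N(z_2)^2}{N(x_1)^2+N(x_2)^2},\qquad\text{where }\ x_1x_1^T+x_2x_2^T=z_1z_1^T+z_2z_2^T\ne0,\tag{6}
$$
have supremum $\kappa(N)$ and infimum $1/\kappa(N)$. The same holds if the common matrix is required to have rank two.

*Proof.* Let $\rho\ge1$ be the supremum. The four vectors in (6) lie in a plane, and $P(x_1)+P(x_2)=P(z_1)+P(z_2)$ for every form $P$ on it. Hence $\rho\le\kappa(N)$.

For the reverse inequality we verify (5) on a plane, where $d=3$. If $|I|=1$ or $|J|=1$, all the vectors are parallel and the two sums of squared gauges are equal. If $|I|=|J|=2$, then (5) holds by the definition of $\rho$. Lemma 4 gives $\kappa(N)\le\rho$.

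Exchanging the two pairs gives the infimum. Matrices of rank one contribute only the ratio $1$, which also occurs in rank two. ∎

**Theorem 7 (Sharp approximate Annulus Brickman theorem).**

(i) If (4) holds, then $\mathcal W$ meets every ray from the origin, and
$$
a\le1/\kappa(N_{\rm in}),\qquad b\ge\kappa(N_{\rm out}).
$$

(ii) If $\mathcal W$ meets every ray from the origin in a segment or a point, then (4) holds with $a=1/\kappa(N_{\rm in})$ and $b=\kappa(N_{\rm out})$.

*Proof.* Write $q(x)=(x^TA_1x,x^TA_2x)$.

(i) The cone $\mathbb R\mathcal W$ is closed. By (4), its image $\mathbb R_+q(\mathcal W)=\mathbb R_+\operatorname{conv}q(\mathcal W)$ is convex for all $q$. Corollary 2 gives $\mathbb R\mathcal W=\mathbb R^n$, so both gauges are defined.

Let $N$ be either of them. Take vectors as in (6), with a common matrix $X$ of rank two. Scale them so that $N(x_1)^2+N(x_2)^2=1$, and let $\sigma$ be the ratio (6). Since $x_i/N(x_i)\in\mathcal W$, we have $X\in K(\mathcal W)$.

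Write $y\in\mathbb R^n$ as $y=\xi_1z_1+\xi_2z_2+w$ with $w\perp z_1,z_2$. For $\Lambda\in\mathbb R$, define
$$
y^TA_1y=N(z_1)^2\xi_1^2+N(z_2)^2\xi_2^2+\Lambda\|w\|^2,\qquad y^TA_2y=\xi_1\xi_2 .
$$
Then $L(X)=(\sigma,0)$. By (4), some $y_\Lambda\in\mathcal W$ satisfies
$$
\xi_1\xi_2=0,\qquad\sigma/b\le y_\Lambda^TA_1y_\Lambda\le\sigma/a .
$$
Since $\mathcal W$ is bounded, the component $w$ of $y_\Lambda$ tends to $0$ as $|\Lambda|\to\infty$. Any limit point $y\in\mathcal W$ is thus a multiple of $z_1$ or $z_2$. For such a point, $N(z_1)^2\xi_1^2+N(z_2)^2\xi_2^2=N(y)^2$.

For $N=N_{\rm out}$, letting $\Lambda\to-\infty$ gives $\sigma/b\le N(y)^2\le1$. For $N=N_{\rm in}$, letting $\Lambda\to+\infty$ gives $\sigma/a\ge N(y)^2\ge1$. Both assertions now follow from Lemma 5.

(ii) The radial projection of $\mathcal W/\{\pm1\}$ onto real projective space is a continuous map of compact Hausdorff spaces with connected fibres. Preimages of closed connected sets are therefore connected. In particular $q(\mathcal W)$ is connected.

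Let $p\in\operatorname{conv}q(\mathcal W)$. After a linear change of coordinates in $\mathbb R^2$, we may assume $p=(s,0)$.

The projective quadric $x^TA_2x=0$ is connected or empty. If $A_2$ is singular, every point of the quadric is joined to a fixed kernel point by a line within it. If $A_2$ is nonsingular and indefinite, the quadric is $(S^{i-1}\times S^{j-1})/\{\pm1\}$ with $i+j=n\ge3$, which is connected. Consequently
$$
\mathcal J=\{x^TA_1x:\ x\in\mathcal W,\ x^TA_2x=0\}
$$
is an interval.

By Theorem 6, $p=q(x_1)+q(x_2)$ with $x_i=\sqrt{\lambda_i}\,y_i$, where $y_i\in\mathcal W$, $\lambda_i\ge0$ and $\lambda_1+\lambda_2=1$. As in the rank-one decomposition of Sturm and Zhang [19], rotate this pair:
$$
z_1=x_1\cos\phi+x_2\sin\phi,\qquad z_2=-x_1\sin\phi+x_2\cos\phi .
$$
The matrix in (6) is preserved, so $q(z_1)+q(z_2)=(s,0)$. The values of $z_1^TA_2z_1$ at $\phi=0$ and $\phi=\pi/2$ are opposite. Hence some $\phi$ gives $z_1^TA_2z_1=z_2^TA_2z_2=0$.

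Put $\sigma_{\rm out}=\sum_iN_{\rm out}(z_i)^2$ and $\sigma_{\rm in}=\sum_iN_{\rm in}(z_i)^2$, so that $0<\sigma_{\rm out}\le\sigma_{\rm in}$. Since $\sum_iN_{\rm out}(x_i)^2\le1\le\sum_iN_{\rm in}(x_i)^2$, Lemma 5 gives
$$
\sigma_{\rm out}\le b,\qquad\sigma_{\rm in}\ge a .
$$
There is thus a number $\tau\in[\sigma_{\rm out},\sigma_{\rm in}]\cap[a,b]$.

For either gauge $N$ and each nonzero $z_i$, we have $z_i^TA_1z_i/N(z_i)^2\in\mathcal J$. Averaging with weights proportional to $N(z_i)^2$ shows that $s/\sigma_{\rm out}$ and $s/\sigma_{\rm in}$ lie in $\mathcal J$. Therefore $s/\tau\in\mathcal J$, that is, $p/\tau\in q(\mathcal W)$. ∎

Part (i) controls plane sections with no loss in the constant. The Gaussian averaging of Kwapień [20], combined with a dyadic argument of the kind used in [21], turns it into a global statement.

**Corollary 4 (Stability of the converse).** Suppose that (4) holds, and let $\ell=\lceil\log_2(n(n+1)/2)\rceil$. Then there are positive definite forms $P_{\rm out},P_{\rm in}$ on $\mathbb R^n$ with
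$$
P_{\rm out}\le N_{\rm out}^2\le b^{2\ell}P_{\rm out},\qquad P_{\rm in}\le N_{\rm in}^2\le a^{-2\ell}P_{\rm in}.
$$

*Proof.* Let $N$ be either gauge and let $\kappa=\kappa(N)$. Let $\xi,\eta$ be independent centred Gaussian vectors. Apply Lemma 5 to the pairs $(\xi,\eta)$ and $(\xi\pm\eta)/\sqrt2$, and take expectations. By symmetry, $\mathbb E N(\xi+\eta)^2$ lies within a factor $\kappa$ of $\mathbb EN(\xi)^2+\mathbb EN(\eta)^2$.

By induction, for at most $2^\ell$ vectors $x_i$ and independent standard Gaussians $g_i$, the number $\mathbb EN(\sum_ig_ix_i)^2$ lies within a factor $\kappa^\ell$ of $\sum_iN(x_i)^2$. The law of $\sum_ig_ix_i$ depends only on $\sum_ix_ix_i^T$. In (5) with $E=\mathbb R^n$, each family has at most $d\le2^\ell$ members, so (5) holds with $\rho=\kappa^{2\ell}$. Now apply Lemma 4 and Theorem 7(i). ∎

## 6 Examples

### 6.1 Two nested ellipsoids

Let $D\succeq C\succ0$ be real. By (1) and Corollary 1, the problem $(\mathrm{QR}_{\mathcal W})$ over $\mathcal W=\mathcal A(C,D)$ has the value of the convex program
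$$
\min\big\{\langle A,X\rangle-\sqrt{\langle B,X\rangle}:\ X\in\mathcal K(C,D)\big\},
$$
although it may involve four linearly independent forms.

The Frank-Wolfe subproblem $\min_{x\in\mathcal W}x^TMx$ still reduces to a smallest generalized eigenpair. The relevant pencil is $(M,D)$ if $M\succeq0$, and $(M,C)$ otherwise. By Theorem 5(iii), these sets and the solid ellipsoids are the only compact sets to which the exact reformulation in [1] extends.

### 6.2 Annuli and balls of a norm

Let $N$ be a norm on $\mathbb R^n$, $n\ge3$, and let $\mathcal W=\{x:\alpha\le N(x)^2\le\beta\}$ with $0<\alpha\le\beta$. By Theorem 7, the smallest interval $[a,b]$ in (4) is $[1/\kappa(N),\kappa(N)]$, whatever the thickness of the annulus. John's theorem [18] gives $\kappa(N)\le2$.

Lewis [22] proved that a $k$-dimensional subspace of $L_p$, $1<p<\infty$, has Banach-Mazur distance at most $k^{|1/2-1/p|}$ from Euclidean space. The pairs $(e_1,e_2)$ and $(e_1\pm e_2)/\sqrt2$ in (6) give a matching lower bound for $k=2$. Together with John's bound at the endpoints, this yields
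$$
\kappa(\|\cdot\|_p)=2^{|1-2/p|}\qquad(1\le p\le\infty).
$$
The squared distance from $\ell_p^n$ to Euclidean space is $n^{|1-2/p|}=\kappa^{\log_2n}$ [18]. Hence the exponent $2\ell$ in Corollary 4 is optimal up to a constant factor.

Now let $\mathcal W$ be the unit ball of $N$, and put $\kappa=\kappa(N)$. The set $\Omega$ is the union of the segments from $0$ to the image of the unit sphere. Theorem 7(ii) for the sphere therefore gives $\operatorname{conv}\Omega\subset\kappa\,\Omega$. Since $s/\kappa-\sqrt{t/\kappa}\le(s-\sqrt t)/\kappa$, we obtain
$$
\kappa\,v(\mathrm{QR}_{\mathcal W})\le v(\mathrm{HP}_{\mathcal W})\le v(\mathrm{QR}_{\mathcal W})<0 .
$$
So the relaxation is within a factor $2$ over every norm ball. It is exact for all data only when the ball is an ellipsoid.

## 7 Conclusion

We classified the closed sets on which two real or three Hermitian forms always have a convex joint range, and those on which the S-lemma holds. We also classified the compact sets over which the convex relaxation of (QR) is always exact. In each case the answer consists of generalized annuli. For other compact star-shaped annuli in $\mathbb R^n$, the loss of convexity is given exactly by the plane sections of the two boundaries.

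The classification for two Hermitian forms, the setting of the Toeplitz-Hausdorff theorem, is left open. Appendix B shows that its answer must contain further sets.

## Appendix A. Property (S) and the usual S-lemma

Let $\mathbb F=\mathbb R$. The usual S-lemma on $\mathcal W$ assumes that $f_2(\bar x)<0$ for some $\bar x\in\mathcal W$, and that $f_1\ge0$ on $\{x\in\mathcal W:f_2(x)\le0\}$. It concludes that $f_1+\mu f_2\ge0$ on $\mathcal W$ for some $\mu\ge0$. Property (S) implies this, because $f_2(\bar x)<0$ excludes $\lambda_1=0$.

Conversely, assume the usual form, and suppose that $f_1$ and $f_2$ are never both negative on $\mathcal W$. If $f_2\ge0$ on $\mathcal W$, take $\lambda=(0,1)$. Otherwise the usual form applies to $f_1$ and $f_2+\varepsilon$ for all small $\varepsilon>0$. Normalizing the multipliers to have sum one and passing to a limit point gives (S).

## Appendix B. The number of forms

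With $m+1$ forms, no set satisfying Assumption 2 has only convex images. Take $T\in\mathbb F^{2\times n}$ of rank two and $A_i=T^*G_iT$, where $G_1,\dots,G_{m+1}$ is a basis of $\mathbb H^2$. The image is linearly isomorphic to $T\widehat{\mathcal W}T^*$. This set consists of singular matrices, while its convex hull contains a positive definite one.

With $m-1$ forms, the classification fails. One real form maps every connected set onto an interval. In the complex case, let
$$
\mathcal W=\{\zeta x:\ |\zeta|=1,\ x\in\mathbb R^3,\ \|x\|=1\}\subset\mathbb C^3 .
$$
For real $x$ we have $x^*Ax=x^T(\operatorname{Re}A)x$. By Brickman's theorem, every pair of Hermitian forms therefore maps $\mathcal W$ onto a convex set. However, $\mathcal W$ is compact and misses the line through $(1,i,0)$, so it is not a generalized annulus.
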